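\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\title{Optimal finite time identification of unit-root and explosive\\ linear dynamical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast least squares identifies a $d$-dimensional linear system from one trajectory of length $T$ in the regimes where the error decays faster than $T^{-1/2}$. If the eigenvalues lie on or near the unit circle, the error is at most $C(d^2+\log(1/\delta))/T$ with probability $1-\delta$. The constant does not depend on the norm, the eigenvectors or the Jordan structure of the system, or on the initial state, and no estimator has a better worst case over this class. The upper bound is a case of a general one in which the determinant governs the passage from $T^{-1/2}$ to $T^{-1}$. For regular explosive systems we find the local minimax rate as a joint function of $T$ and $\delta$, and least squares attains it. For regular systems with mixed spectrum we obtain bounds with no factor of $\log T$. These results sharpen both main theorems of Sarkar and Rakhlin.
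\end{abstract}

\section{Introduction}

The basic problem of finite time system identification is to estimate the matrix $A$ in $X_{t+1}=AX_t+\eta_{t+1}$ from a single run of the states $X_t\in\R^d$, without seeing the noise $\eta_t$. The standard estimator is ordinary least squares (OLS). For a stable system its error after $T$ steps is of order $T^{-1/2}$. This paper concerns the systems for which the error is smaller, and asks how small it is.

Such systems are common. Integrators and undamped oscillators have their eigenvalues on the unit circle, often in nontrivial Jordan blocks, and so do integrated and seasonal time series. Unstable plants have eigenvalues outside it. Classical limit theory gives the rate $1/T$ for unit roots \cite{CW88} and an exponential rate for explosive roots \cite{Whi58,And59}; see also \cite{LW83}. It does not say how the error depends on the dimension, or whether it is bounded uniformly over systems.

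These processes do not mix, so finite time bounds need other tools. Simchowitz et al.\ \cite{SMT18} treated spectral radius at most one by a small-ball method. For orthogonal $A$ they proved an upper bound of order $d/T$, up to logarithms, and a lower bound of order $\sqrt d/T$. For other matrices their bounds involve Gramians, which are estimated through the condition number of a Jordan basis. Faradonbeh et al.\ \cite{FTM18} treated explosive systems that are regular, a condition without which OLS is inconsistent \cite{Nie08,PM13}.

The closest work is that of Sarkar and Rakhlin \cite{SR19}, who covered all regular systems. With $\Gamma_T=\sum_{t=0}^TA^tA^{t\prime}$, their bound for eigenvalues within $O(1/T)$ of the unit circle has order
\begin{equation}\label{eq:SR}
\sqrt{\frac{\log T}{\alpha(d)}}\;\frac{d\log(1+\tr\Gamma_T)+d\log(T/\delta)}{T}.
\end{equation}
Here $\alpha(d)$ is not computed and may be exponentially small. Also, $\tr\Gamma_T$ is unbounded over the class even when $d$ and $T$ are fixed. For explosive systems they obtain a multiple of $\|A^{-T}\|\delta^{-1}\sqrt{\log(1/\delta)}$, with a lower bound for scalar OLS that agrees up to logarithms. For mixed spectra their bounds contain an unspecified polynomial in $\log T$ and $\log(1/\delta)$.

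Later sharp results mostly concern other regimes. Jedra and Proutiere \cite{JP19,JP20} obtained instance-specific lower bounds, and upper bounds without $\log T$ for stable systems. Tu et al.\ \cite{TFS24} studied many trajectories. Zhou and Tu \cite{ZT26} recently matched the central limit scaling for stable systems and for many trajectories. Further lower bounds appear in \cite{DM21}, the effect of large Jordan blocks is examined in \cite{NKP23}, and \cite{ZTL23} is a survey. We know of no earlier $O(1/T)$ bound that is uniform over matrices with spectrum on the unit circle, and of no matching bounds in $T$ and $\delta$ for multivariate explosive systems.

\section{Contributions}

We study the estimator of \cite{SR19} under the same type of noise assumption.
\begin{itemize}
\item We replace \eqref{eq:SR} by $C(d^2+\log(1/\delta))/T$, for every initial state. This follows from one bound that also contains the $T^{-1/2}$ bound of \cite{SR19} and interpolates between the two through $\det A$. It requires no regularity (Theorem~\ref{thm:main}(a),(b)).
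\item We prove that $(d^2+\log(1/\delta))/T$ is the minimax rate over all matrices with spectrum on the unit circle and all initial states. The lower bound holds for every estimator, even when the noise is known to be standard Gaussian (Theorem~\ref{thm:lower}).
\item For each regular explosive matrix we find the local minimax rate up to constants depending on the matrix, and show that OLS attains it. A simple real eigenvalue contributes a factor $\delta^{-1}$, a simple complex pair contributes $\delta^{-1/2}$, and Jordan blocks contribute higher powers (Theorem~\ref{thm:main}(c), Proposition~\ref{prop:explb}).
\item For regular matrices with mixed spectrum we give an explicit bound without $\log T$. Its constant does not depend on $A$, and the explosive part affects only the time after which it applies (Theorem~\ref{thm:mixed}).
\end{itemize}

\section{Notation and Definitions}

We observe $X_0,\dots,X_{T+1}$, where $X_0\in\R^d$ is deterministic and
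\[
X_{t+1}=AX_t+\eta_{t+1}.
\]
A prime denotes the transpose, so $A^T$ is a power. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$. The largest and smallest moduli of the eigenvalues of $A$ are $\rho_{\max}(A)$ and $\rho_{\min}(A)$. The orthogonal projection on a subspace $W$ is $\Pi_W$, and $\col$ denotes the column space. We put $\Gamma_t(A)=\sum_{k=0}^tA^kA^{k\prime}$ and $\log_+=\max(\log,0)$. Throughout, $\delta\in(0,1)$.

\begin{assumption}
The coordinates of $\eta_1,\eta_2,\dots$ are independent, with mean zero and variance one. Each has subgaussian norm at most $K$ and a density bounded by $K$.
\end{assumption}

Positive constants $C,c$ depend only on $K$. Constants $C_A,c_A$, and those implicit in $\asymp_A$, may also depend on $A$. Their values can change between occurrences.

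\begin{definition}
A matrix is \emph{explosive} if $\rho_{\min}(A)>1$. It is \emph{regular} if each eigenvalue of modulus greater than one has a single Jordan block. For such an eigenvalue $\lambda$, let $k_\lambda$ be the size of the block. Put $\beta_\lambda=1$ if $\lambda$ is real and $\beta_\lambda=1/2$ otherwise.
\end{definition}

Our bounds are stated in terms of the quantities in Table~\ref{tab}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|}
\hline
$\ell=\min\{\,d+T\log_+\rho_{\max}(A),\ 1+\log(d+\tr\Gamma_T(A))\,\}$\\
$D=d\ell+\log(1/\delta)$\\
$h=\min\{1,\ \log_+(1/|\det A|)\}$, with $h=1$ if $A$ is singular\\
\hline
$r_T(A,\delta)=\max_\lambda\ |\lambda|^{-T}\,\delta^{-\beta_\lambda}\,(T+\delta^{-\beta_\lambda})^{k_\lambda-1}$\\
$\mathcal N_T(A)=\{A_*:\ \|A_*-A\|\le\rho_{\min}(A)^{-T/2}\}$\\
\hline
\end{tabular}
\caption{Notation. The last two lines apply to regular explosive $A$. Always $\ell\ge1+\log d$. If $\rho_{\max}(A)\le1$, then $D\le d^2+\log(1/\delta)$.}\label{tab}
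\end{table}

Let $\X$ and $E$ be the $T\times d$ matrices whose $t$-th rows are $X_t'$ and $\eta_{t+1}'$, and let $Y_T=\X'\X$. The OLS estimate $\hat A$ minimizes $\sum_{t=1}^T|X_{t+1}-\hat AX_t|^2$. If $Y_T$ is invertible, then $(\hat A-A)'=Y_T^{-1}\X'E$, and hence
\begin{equation}\label{eq:split}
\|\hat A-A\|\le\frac{\|\Pi_{\col\X}E\|}{\smin(\X)}.
\end{equation}
This is the splitting used in \cite{SMT18,SR19}. As in \cite{SR19}, we control the numerator by the following result. It is Theorem~1 of \cite{APS11} combined with a union bound over a $1/2$-net of the unit sphere of $\R^d$.

\begin{prop}\label{prop:selfnorm}
Let $\mathbf R$ be a matrix with $T$ rows whose $t$-th row is a function of $\eta_1,\dots,\eta_t$, and let $V\succ0$ be deterministic. With probability at least $1-\delta$,
\[
\|(\mathbf R'\mathbf R+V)^{-1/2}\mathbf R'E\|^2\le C\big(d+\log(1/\delta)+\log\det(I+V^{-1}\mathbf R'\mathbf R)\big).
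\]
\end{prop}

To handle mixed spectra we also need \emph{subsystems}
\begin{equation}\label{eq:sub}
Z_{t+1}=AZ_t+B\eta_{t+1},\qquad Z_0=0,\qquad A\in\R^{p\times p},\quad BB'=I_p,\quad 1\le p\le d.
\end{equation}
We write $\Z$ for the matrix with rows $Z_1',\dots,Z_T'$. For a subsystem, Table~\ref{tab} is read with its own matrix $A$ and with $d$ the dimension of the noise, and $C_A,c_A$ may depend on $B$ as well.

\section{Main Results}

We treat the separate regimes first and mixed spectra afterwards.

\begin{thm}\label{thm:main}
Each of the following holds with probability at least $1-\delta$.
\begin{itemize}
\item[(a)] For any $A$ and any $X_0$, if $T\ge CD$, then
\[
\smin(Y_T)\ge\frac{cT^2}{D+hT}\qquad\text{and}\qquad\|\hat A-A\|\le C\left(\sqrt{\frac{hD}{T}}+\frac DT\right).
\]
\item[(b)] Suppose all eigenvalues of $A$ have modulus in $[e^{-d/T},e^{d/T}]$. For any $X_0$, if $T\ge C(d^2+\log(1/\delta))$, then
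\[
\|\hat A-A\|\le C\,\frac{d^2+\log(1/\delta)}{T}.
\]
\item[(c)] Suppose $A$ is regular and explosive, $X_0=0$ and $T\ge C_A\log(e/\delta)$. If the trajectory is generated by $A_*=A$, or by any other fixed $A_*\in\mathcal N_T(A)$, then
\[
\|\hat A-A_*\|\le C_A\,r_T(A,\delta).
\]
\end{itemize}
\end{thm}

\begin{remark}
Taking the second term in the definition of $\ell$ and using $h\le1$, part (a) gives the first bound in Theorem~1 of \cite{SR19}, with $\log(1/\delta)$ in place of $d\log(1/\delta)$. On their marginally stable class, where the moduli are within $O(1/T)$ of one, $\ell=O(d)$ and $h=O(d/T)$. The error is then $O(D/T)$, and the conclusion of (b) holds there too.
\end{remark}

\begin{remark}
If the eigenvalues are simple, (c) gives $C_A\rho_{\min}(A)^{-T}\delta^{-1}$, and $C_A\rho_{\min}(A)^{-T}\delta^{-1/2}$ when none of them is real. Jordan blocks behave differently. The explosive bound of \cite{SR19} is inversely proportional to a quantity $\phi_{\min}(A)$. Its square is the infimum of $\smin(\sum_{t<T}J^{-t}vv'J^{-t\prime})$ over $v$ with $\min_i|v_i|\ge1$, where $J$ is the Jordan form. For a $2\times2$ block $J=\lambda I+N$ and $v=(R,1)'$, this matrix is $(I+RN)F(I+RN)'$ with $F$ independent of $R$. Letting $R\to\infty$ gives $\phi_{\min}=0$, so that bound is infinite. The rate for this block is $|\lambda|^{-T}(T/\delta+1/\delta^2)$.
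\end{remark}

By \eqref{eq:split}, the proof comes down to describing the data matrix. We state the description for each regime and deduce the theorem from it.

\subsection*{$Y_T$ when the growth is moderate}

The next result remains valid after a fixed subspace of $\R^T$ is projected out. We will use this freedom to absorb first the initial state and later the explosive modes.

\begin{prop}\label{prop:core}
Consider a subsystem \eqref{eq:sub} with $T\ge CD$. Let $W\subset\R^T$ be a deterministic subspace of dimension at most $d$, and put $\Pi=I-\Pi_W$. With probability at least $1-\delta$, for all $w\in\R^p$,
\[
\text{(i) }|\Pi\Z w|\ge e^{-CD/d}|\Z w|,\qquad
\text{(ii) }|\Pi\Z w|^2\ge\frac{cT^2|w|^2}{D+hT},\qquad
\text{(iii) }\|\Pi_{\col\Z+W}E\|^2\le CD.
\]
\end{prop}

The proof is in Appendix~\ref{app:core}. Write $\Z w=H_w\eta$, where $\eta$ stacks the noise vectors. The probability that $|H_w\eta|$ is small is controlled by $\log\det(I+\theta H_wH_w')$, and we bound this determinant from below in two ways. The first uses only that the entries of $H_w$ satisfy a recurrence of order at most $d$. It shows that a net of $e^{CD}$ directions suffices, however badly $A$ is conditioned. The second follows the volume of the error ellipsoid of a Kalman filter that observes $w'Z_t$. The noise keeps enlarging this volume and the dynamics multiply it by $|\det A|$. When $|\det A|$ is close to one, the observations must remove the excess, which forces $w'Z_t$ to be large.

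\begin{proof}[Proof of Theorem~\ref{thm:main}(a),(b)]
Write $X_t=Z_t+A^tX_0$, where $Z_t$ solves \eqref{eq:sub} with $B=I$. Let $W=\{(w'A^tX_0)_{t=1}^T:w\in\R^d\}$. Then $\Pi\X=\Pi\Z$ and $\col\X\subset\col\Z+W$. Part (ii) bounds $\smin(Y_T)$. Part (iii) and \eqref{eq:split} then bound the error by $C\sqrt{D(D+hT)}/T$, which gives (a). In the setting of (b) we have $\ell\le2d$ and $h\le d^2/T$.
\end{proof}

\subsection*{$Y_T$ for explosive systems}

Here the columns of the data matrix are exponentially close to a deterministic subspace. The proof is in Appendix~\ref{app:exp}.

\begin{prop}\label{prop:exp}
Let $A\in\R^{p\times p}$ be regular and explosive, and let $T\ge C_A\log(e/\delta)$. Run \eqref{eq:sub} with a matrix $A_*\in\mathcal N_T(A)$. There are a deterministic subspace $W$ of dimension at most $p$ and a decomposition $\Z=G-R$ with $\col G\subset W$ such that, with probability at least $1-\delta$,
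\[
1+\|\Pi_WE\|\le C_A\,r_T(A,\delta)\,\smin(G),\qquad(1+\|R\|)(1+\|E\|)\le\rho_{\min}(A)^{-T/2}\smin(G).
\]
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Take $B=I$, so that $\X=G-R$. The second inequality gives $|\X w|\ge|Gw|/2$ and $|E'\X w|\le(\|\Pi_WE\|+1)|Gw|$ for all $w$. By \eqref{eq:split} the error is at most $4(1+\|\Pi_WE\|)/\smin(G)$. Now use the first inequality.
\end{proof}

No estimator improves on part (c), as we show in Appendix~\ref{app:explb}.

\begin{prop}\label{prop:explb}
Let the noise be standard Gaussian, $X_0=0$, and $A$ regular and explosive. If $\delta\le c_A$ and $T\ge C_A\log(e/\delta)$, then every estimator $\tilde A$ satisfies
\[
\sup_{A_*\in\mathcal N_T(A)}\Pb_{A_*}\big(\|\tilde A-A_*\|\ge c_A\,r_T(A,\delta)\big)\ge\delta.
\]
\end{prop}

We now allow eigenvalues inside, on and outside the unit circle at once.

\begin{thm}\label{thm:mixed}
Let $A$ be regular and $X_0=0$. Put $D_0=d^2+\log(1/\delta)$ and $h_0=\min\{1,\sum_{|\lambda|<1}\log(1/|\lambda|)\}$, where eigenvalues are counted with multiplicity. If $T\ge C_A\log(e/\delta)$, then with probability at least $1-\delta$,
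\[
\|\hat A-A\|\le C\left(\sqrt{\frac{h_0D_0}{T}}+\frac{D_0}{T}\right).
\]
The constant $C$ depends only on $K$. In particular, the error is at most $CD_0/T$ if $\rho_{\min}(A)\ge1$.
\end{thm}

\begin{proof}
If $\rho_{\max}(A)\le1$ or $\rho_{\min}(A)>1$, use Theorem~\ref{thm:main}. Otherwise split $\R^d$ into the two invariant subspaces of $A'$ that correspond to $|\lambda|\le1$ and $|\lambda|>1$. Let the rows of $B_0$ and of $B_1$ be orthonormal bases of them. Then $B_iA=A_iB_i$ with $A_i=B_iAB_i'$, so $B_iX_t$ is a subsystem with matrix $A_i$.

Apply Proposition~\ref{prop:exp} to $\X B_1'=G-R$. Then apply Proposition~\ref{prop:core} to $\Z=\X B_0'$ with the resulting $W$. Use $\delta/2$ in both. For $A_0$ we have $h=h_0$ and $D\le2D_0$.

Given $w=B_0'w_0+B_1'w_1$, put $x=\Z w_0+Gw_1$, so that $\X w=x-Rw_1$. Since $\Pi x=\Pi\Z w_0$, part (i) gives $|\Z w_0|\le e^{CD_0/d}|x|$, and therefore $|Gw_1|\le2e^{CD_0/d}|x|$. For $T\ge C_A\log(e/\delta)$ it follows that
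\[
(1+\|R\|)(1+\|E\|)\,|w_1|\le\rho_{\min}(A_1)^{-T/2}|Gw_1|\le\frac{|x|}{2T}.
\]
Hence $|\X w|\ge|x|/2$. As $x\in\col\Z+W$, part (iii) gives $|E'\X w|\le C\sqrt{D_0}\,|x|$. Part (ii) gives
\[
|w|\le|w_0|+|w_1|\le C\,\frac{\sqrt{D_0+h_0T}}{T}\,|x|.
\]
These three inequalities hold for all $w$, and \eqref{eq:split} completes the proof.
\end{proof}

\section{Hardness of Unit-Root Systems}

Orthogonal systems can be learned at the rate $d/T$, up to logarithms \cite{SMT18}. One might therefore suspect that the $d^2$ in Theorem~\ref{thm:main}(b) is a defect of the proof or of OLS. The next theorem rules out both. For $\bar h\in[0,1]$ let
\[
\mathcal A(\bar h)=\{A\in\R^{d\times d}:\ \rho_{\max}(A)\le1,\ |\det A|\ge e^{-\bar h}\}.
\]
Thus $\mathcal A(0)$ is the set of matrices with spectrum on the unit circle.

\begin{thm}\label{thm:lower}
Let the noise be standard Gaussian, $d\ge2$, $T\ge1$, $\delta\le1/8$ and $\bar h\in[0,1]$. There is an initial state $X_0$ such that every estimator $\tilde A$ satisfies
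\[
\sup_{A\in\mathcal A(\bar h)}\Pb_A\left(\|\tilde A-A\|\ge c\sqrt{\frac{\bar h\log(1/\delta)}{T}}+c\,\frac{d^2+\log(1/\delta)}{T}\right)\ge\delta,
\]
where $c>0$ is an absolute constant.
\end{thm}

The proof is in Appendix~\ref{app:lower}. The idea is as follows. The function $u(z)=z/(1-z^2)$ is imaginary on the unit circle and vanishes at $0$. So the filter $\diag(e^{\varepsilon u},e^{-\varepsilon u})$ changes neither the spectrum of white noise nor its innovation covariance. Its determinant is one, so it does not move the roots of an autoregression. It does change the first autoregressive coefficient by $\varepsilon$. For $\varepsilon$ up to $cd^2/T$ we approximate this filter by a system of order $O(d)$, keeping the determinant exactly one. The remaining boundary effects have rank $O(d)$, and we hide them with $O(d)$ further coordinates.

\section{Discussion}

By Theorems~\ref{thm:main}(b) and~\ref{thm:lower}, reaching a small accuracy $\epsilon$ uniformly over unit-root systems and initial states takes
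\[
T\asymp\frac{d^2+\log(1/\delta)}{\epsilon}
\]
steps, and OLS needs no more. For each fixed $d\ge2$, the same two theorems give the minimax rate on $\mathcal A(\bar h)$ jointly in $\bar h$, $T$ and $\delta$. For regular explosive systems, Theorem~\ref{thm:main}(c) and Proposition~\ref{prop:explb} agree up to constants depending on $A$. Theorem~\ref{thm:main}(a) also limits how inconsistent OLS can be for irregular matrices. If $|\det A|\ge1$, the error is at most $C(d\log\rho_{\max}(A)+D_0/T)$ whenever the bracket is below a small constant.

Three questions remain open here. First, the $d^2$ lower bound uses a large initial state and matrices of large norm, and we have not determined the minimax dependence on $d$ when $X_0=0$. Second, we do not claim that the term $\sqrt{hD/T}$ is optimal in $d$; for a fixed stable matrix and large $T$, the bounds of \cite{JP20,ZT26} are sharper. Third, the constants for explosive systems, and the waiting time in Theorem~\ref{thm:mixed}, are not explicit.

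\appendix

\section{Matrix Inequalities}

Fix a subsystem \eqref{eq:sub} and let $\eta\in\R^{Td}$ stack $\eta_1,\dots,\eta_T$. Then $\Z w=H_w\eta$, where the $(t,s)$ block of the $T\times Td$ matrix $H_w$ is $w'A^{t-s}B$ for $t\ge s$ and zero otherwise. Put
\[
Q=\Ex\,\Z'\Z=\sum_{t=0}^{T-1}\Gamma_t,\qquad\text{so that}\qquad\|H_w\|_F^2=w'Qw\le T\,w'\Gamma_Tw.
\]
The first proposition says that $H_w$ is not too close to a matrix of rank $O(d)$. Its second inequality is an extrapolation estimate of the kind introduced by Tur\'an \cite{Tur84}.

\begin{prop}\label{prop:tail}
Let $\kappa\ge1$ be an integer and $T\ge4\kappa d$. There are $C_\kappa$, depending only on $\kappa$, and an absolute constant $C$ such that, for all $w$,
\[
\sum_{i>\kappa d}\sigma_i(H_w)^2\ge e^{-C_\kappa\ell}\,w'Qw,\qquad\Gamma_T\preceq e^{C\ell}\,\Gamma_{\lfloor T/2\rfloor}.
\]
\end{prop}

\begin{proof}
Let $|w|=1$. We consider the two possible values of $\ell$.

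\emph{Case 1: $\ell=1+\log(d+\tr\Gamma_T)$.} Then $\Gamma_T\preceq e^\ell I$, which gives the second claim. The vector $v=B'w$ has norm one, and $H_w(I_T\otimes v)$ is lower triangular with unit diagonal. Hence $\prod_{i=1}^T\sigma_i(H_w)^2\ge1$. Put $k=\kappa d$. By the AM--GM inequality, the first $k$ factors have product at most $(Te^\ell/k)^k$. Applying AM--GM to the others and using $T\ge2k$,
\[
\sum_{i>k}\sigma_i(H_w)^2\ge(T-k)\Big(\frac{Te^\ell}{k}\Big)^{-k/(T-k)}\ge\frac{Te^{-\ell}}4\ge\frac{e^{-2\ell}}4\,w'Qw.
\]

\emph{Case 2: $\ell=d+T\log_+\rho_{\max}(A)$.} For a polynomial $f$, let $|f|_1$ and $|f|_2$ be the norms of its coefficient vector. The Mahler measure $\mathfrak m$ is multiplicative and satisfies $2^{-\deg f}|f|_1\le\mathfrak m(f)\le|f|_2$; see \cite{Mah60}. Therefore
\begin{equation}\label{eq:mahler}
|fg|_2\ge2^{-\deg f-\deg g}\,|f|_1\,|g|_2.
\end{equation}
Put $N=(\kappa+2)d$, $q=\lfloor T/(N+1)\rfloor\ge1$ and $\varrho=\max(1,\rho_{\max}(A))^q$. Then $T<4qN$ and $(2\varrho)^N\le e^{C_\kappa\ell}$. The polynomial $\chi(x)=\det(I-xA^q)$ has $|\chi|_1\le(2\varrho)^d$. The coefficient of $x^m$ in $1/\chi$ has modulus at most $\binom{m+p-1}{m}\varrho^m\le2^{m+d}\varrho^m$.

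Fix $j\le d$ and let $a_t=w'A^tBe_j$. For $0\le r<q$, Cramer's rule gives
\[
\sum_{m\ge0}a_{r+mq}\,x^m=\frac{f_{r,j}(x)}{\chi(x)},\qquad\deg f_{r,j}<d.
\]
Consequently $|a_{r+mq}|\le2^{m+d}\varrho^m|f_{r,j}|_1$ and $|f_{r,j}|_1\le(2\varrho)^d\sum_{m<d}|a_{r+mq}|$. Every $t\le T$ has the form $r+mq$ with $m<4N$. Squaring and summing, we get
\begin{equation}\label{eq:numer}
e^{-C_\kappa\ell}\,w'\Gamma_Tw\le\sum_{r,j}|f_{r,j}|_1^2\le e^{C_\kappa\ell}\,w'\Gamma_{qd-1}w.
\end{equation}
Since $qd\le T/2$, the choice $\kappa=1$ proves the second claim.

For $1\le b\le q$, $0\le r<q$ and $j\le d$, take the rows $b+r+mq$ of $H_w$ and the columns belonging to coordinate $j$ at times $b+m'q$, where $0\le m,m'<N$. Different triples $(b,r,j)$ give submatrices with no common entry. Each submatrix represents multiplication by $f_{r,j}/\chi$ modulo $x^N$. It therefore sends $\chi g$ to $f_{r,j}\,g$ whenever $\deg g<N-d$. We have $|\chi g|_2\le(2\varrho)^d|g|_2$, so by \eqref{eq:mahler} its $(N-d)$-th singular value is at least $2^{-N}(2\varrho)^{-d}|f_{r,j}|_1$.

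Let $\tilde H$ have rank at most $\kappa d<N-d$. Its submatrices obey the same rank bound, so
\[
\|H_w-\tilde H\|_F^2\ge q\,4^{-N}(2\varrho)^{-2d}\sum_{r,j}|f_{r,j}|_1^2\ge e^{-C_\kappa\ell}\,T\,w'\Gamma_Tw,
\]
where we used \eqref{eq:numer} and $q>T/(4N)$. Minimizing over $\tilde H$ proves the first claim.
\end{proof}

The second proposition rests on an entropy balance for the Kalman filter. Balances of this kind are studied in \cite{MN05}.

\begin{prop}\label{prop:kalman}
Let $T\ge4d$, $|w|=1$, $0<\theta\le1$ and $F_w(\theta)=\log\det(I+\theta H_wH_w')$. Then $F_w(\theta)\ge T\log(1+\theta)$. If $h<1$, then also
\[
3F_w(\theta)\ge\tfrac18T\sqrt\theta-hT-Cd\ell.
\]
\end{prop}

\begin{proof}
The statement is deterministic, so we may take the noise to be Gaussian. Let $y_t=\sqrt\theta\,w'Z_t+\xi_t$ with independent standard normal $\xi_t$. Let $P_t$ be the covariance of $Z_t$ given $y_1,\dots,y_{t-1}$, and put $v_t=w'P_tw$. Then
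\[
P_1=I,\qquad P_{t+1}=A(P_t^{-1}+\theta ww')^{-1}A'+I,\qquad I\preceq P_t\preceq\Gamma_{t-1}.
\]
The covariance of $(y_1,\dots,y_T)$ is $I+\theta H_wH_w'$, and its determinant is the product of the conditional variances. Hence
\begin{equation}\label{eq:innov}
F:=F_w(\theta)=\sum_{t=1}^T\log(1+\theta v_t).
\end{equation}
The first claim follows from $v_t\ge1$.

Let $h<1$, so that $|\det A|\ge e^{-h}$. The recursion gives $\det(P_{t+1}-I)=(\det A)^2\det P_t/(1+\theta v_t)$. Also $\log\det(I-P_{t+1}^{-1})\le-\tr P_{t+1}^{-1}\le-1/v_{t+1}$. Together these yield
\begin{equation}\label{eq:balance}
\frac1{v_{t+1}}\le\log\det P_{t+1}-\log\det P_t+\log(1+\theta v_t)+2h.
\end{equation}
Put $m=\lfloor T/2\rfloor$. The difference $\log\det\Gamma_m-\log\det P_{m+1}$ is twice the mutual information between $Z_{m+1}$ and $(y_1,\dots,y_m)$. By data processing it is at most twice the mutual information between $\eta$ and $(y_1,\dots,y_T)$, that is, at most $F$. Proposition~\ref{prop:tail} and $P_T\preceq\Gamma_T$ now give $\log\det P_T-\log\det P_{m+1}\le F+Cd\ell$. Sum \eqref{eq:balance} over $m<t<T$ and use \eqref{eq:innov} twice:
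\[
\sum_{t=m+2}^T\Big(\frac1{v_t}+\log(1+\theta v_t)\Big)\le3F+hT+Cd\ell.
\]
There are at least $T/4$ terms on the left. Each is at least $\sqrt\theta/2$, as one sees by separating the cases $v_t\le\theta^{-1/2}$ and $v_t>\theta^{-1/2}$.
\end{proof}

\section{Probabilistic Inequalities}

We use two published facts about a vector $\eta$ whose coordinates satisfy Assumption~1. The Hanson--Wright inequality \cite{RV13} states that, for any square matrix $S$ and $x>0$,
\begin{equation}\label{eq:HW}
\Pb(|\eta'S\eta-\tr S|\ge x)\le2\exp\big(-c\min\{x^2/\|S\|_F^2,\ x/\|S\|\}\big).
\end{equation}
Theorem~1.1 of \cite{RV15} states that the orthogonal projection of $\eta$ on any $k$-dimensional subspace has a density bounded by $C^k$.

\begin{prop}\label{prop:small}
There is $c_0\in(0,1]$, depending only on $K$, with the following property. If $H$ is deterministic and $\log\det(I+HH')\ge s>0$, then $\Pb(|H\eta|^2\le s/16)\le2e^{-c_0s}$.
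\end{prop}

\begin{proof}
Write $|H\eta|^2=\sum_i\sigma_i^2\langle v_i,\eta\rangle^2$ with orthonormal $v_i$. Call $i$ large if $\sigma_i^2>M$. The density bound gives
\[
\Ex\,e^{-|H\eta|^2}\le\prod_{i\text{ large}}\frac{C\sqrt\pi}{\sigma_i}\le\prod_{i\text{ large}}(1+\sigma_i^2)^{-1/4}
\]
for a suitable $M$ depending only on $K$. If the large indices contribute at least $s/2$ to $\sum_i\log(1+\sigma_i^2)$, Markov's inequality bounds the probability by $e^{s/16-s/8}$.

Otherwise let $S=\sum\sigma_i^2v_iv_i'$, summed over the remaining indices. Then $\mu=\tr S\ge s/2$, $\|S\|\le M$ and $\|S\|_F^2\le M\mu$. By \eqref{eq:HW}, $|H\eta|^2\ge\eta'S\eta\ge\mu/2$ outside an event of probability $2e^{-c\mu/M}$.
\end{proof}

\section{Lower Bound for $Y_T$}\label{app:core}

We prove Proposition~\ref{prop:core}. Put $L=D/d\ge\ell$ and $|w|_Q=(w'Qw)^{1/2}$. The $Q$-sphere $\{|w|_Q=1\}$ has an $\epsilon$-net in the norm $|\cdot|_Q$ with at most $(3/\epsilon)^d$ points, for each $\epsilon\le1$. Let
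\[
F_w^\Pi(\theta)=\log\det(I+\theta\,\Pi H_wH_w'\Pi),\qquad\kappa=\lceil8/c_0\rceil,\qquad k=\kappa d.
\]
Since $H_w-\Pi H_w$ has rank at most $d$, we have $\sigma_i(\Pi H_w)\ge\sigma_{i+d}(H_w)$. For numbers $x_1\ge x_2\ge\dots\ge0$, the $k$-th elementary symmetric function is at least $(\sum_{i>k}x_i)^k/k!$, as one sees by choosing the $k$ distinct indices one after another. It is also at most $\prod_i(1+x_i)$. Take $x_i=\theta\sigma_i(\Pi H_w)^2$, apply Proposition~\ref{prop:tail} with $\kappa+1$, and use $\log k\le C\ell$. This gives
\begin{equation}\label{eq:Fk}
F_w^\Pi(\theta)\ge k\big(\log(\theta|w|_Q^2)-C_1\ell\big)\qquad\text{for all }\theta>0,\ w\ne0.
\end{equation}
Each of the four steps below discards an event of probability at most $\delta/4$.

\emph{Step 1: upper bound.} The variable $\tr(Q^{-1}\Z'\Z)$ is a nonnegative quadratic form in $\eta$ whose matrix has trace $p$. By \eqref{eq:HW} it is at most $Cd\log(e/\delta)\le Cd^2L\le e^{CL}$. Hence
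\begin{equation}\label{eq:up}
|\Z w|\le e^{C_2L}|w|_Q\qquad\text{for all }w.
\end{equation}

\emph{Step 2: lower bound relative to $Q$.} Let $M=\max(C_1,C_2+2)$ and $\theta=e^{2ML}$. On the $Q$-sphere, \eqref{eq:Fk} gives $F_w^\Pi(\theta)\ge\kappa MD\ge16$. Proposition~\ref{prop:small}, applied to $\sqrt\theta\,\Pi H_w$, shows that
\[
\Pb(|\Pi\Z w|\le e^{-ML})\le2e^{-8MD}.
\]
Take a net of mesh $\frac12e^{-(M+C_2)L}$, with at most $e^{2MD}$ points. The union bound costs $2e^{-6MD}\le\delta/4$. By \eqref{eq:up}, $|\Pi\Z w|\ge\frac12e^{-ML}$ on the whole $Q$-sphere. Thus
\begin{equation}\label{eq:down}
|\Pi\Z w|\ge e^{-C_3L}|w|_Q\qquad\text{for all }w.
\end{equation}
Together with \eqref{eq:up} this proves (i).

\emph{Step 3: lower bound relative to the identity.} Let $|w|=1$. The comparison of singular values and \eqref{eq:Fk} give
\begin{equation}\label{eq:FF}
F_w(\theta)\le F_w^\Pi(\theta)+d\log(1+\theta|w|_Q^2)\le2F_w^\Pi(\theta)+Cd\ell.
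\end{equation}
Now set $\sqrt\theta=\min\{1,M'(h+D/T)\}$ for a large constant $M'$, and assume $T\ge M'D$. Then $T\sqrt\theta\ge M'D$. Proposition~\ref{prop:kalman} gives $F_w(\theta)\ge T\sqrt\theta/48$. Indeed, if $\theta=1$ we use its first claim. If $\theta<1$, then $h<1$ and $T\sqrt\theta=M'(hT+D)$, and we use its second claim. By \eqref{eq:FF}, $F_w^\Pi(\theta)\ge T\sqrt\theta/100$ for large $M'$.

Put $\tau=T/(1600\sqrt\theta)$. Proposition~\ref{prop:small} and homogeneity show that, for each $w\ne0$,
\[
\Pb(|\Pi\Z w|^2\le\tau|w|^2)\le2e^{-c_0M'D/100}.
\]
Since $F_w(\theta)\le\theta|w|_Q^2$, we also have $Q\succeq\tau I$.

Take a net of the $Q$-sphere of mesh $\epsilon=e^{-(C_2+C_3)L}$. It has at most $e^{CD}$ points, with $C$ independent of $M'$. For large $M'$, the union bound gives $|\Pi\Z w_0|\ge\sqrt\tau|w_0|$ at every net point $w_0$. If $w$ lies on the $Q$-sphere and $w_0$ is the nearest net point, then \eqref{eq:up} and \eqref{eq:down} give
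\[
\sqrt\tau|w|\le\sqrt\tau|w_0|+\epsilon\le|\Pi\Z w|+e^{C_2L}\epsilon+\epsilon\le3|\Pi\Z w|.
\]
As $\tau\ge cT^2/(D+hT)$, this proves (ii).

\emph{Step 4: the projected noise.} Let the columns of $U$ be an orthonormal basis of $W$. Put $\mathbf R=[\Z\ \ U]$ and $V_0=\diag(Q,I)$. For $x=\Z w+Ua$, \eqref{eq:down} gives $|w|_Q\le e^{C_3L}|x|$, and then \eqref{eq:up} gives $|a|\le(1+e^{(C_2+C_3)L})|x|$. With \eqref{eq:up} again,
\[
e^{-C_4L}V_0\preceq\mathbf R'\mathbf R\preceq e^{C_4L}V_0.
\]
Apply Proposition~\ref{prop:selfnorm} with the deterministic matrix $V=e^{-C_4L}V_0$. Since $\mathbf R$ has at most $2d$ columns, $\log\det(I+V^{-1}\mathbf R'\mathbf R)\le CD$. Also $\mathbf R'\mathbf R+V\preceq2\mathbf R'\mathbf R$. Hence $\|\Pi_{\col\mathbf R}E\|^2\le CD$, which is (iii). \qed

\section{Explosive Systems}\label{app:exp}

We prove Proposition~\ref{prop:exp}. Rescaling the trajectory by its growth is the classical device of \cite{And59,LW83}, also used in \cite{FTM18,SR19}. We combine it with a cyclic vector, which gives $\smin(G)$ up to constants. Write $\rho=\rho_{\min}(A)$.

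\emph{Step 1: a formula for the unperturbed matrix.} By regularity, the minimal and characteristic polynomials of $A$ agree. So $A$ has a real cyclic vector $b$, which is also cyclic for $A^{-1}$. Put $z=\sum_{s=1}^TA^{-s}B\eta_s$. There is a unique real polynomial $\varphi$ of degree less than $p$ with $z=\varphi(A)b$, and it depends linearly on $z$. Define
\[
\Phi=\varphi(A),\qquad\Psi=\|A^{-T}\Phi^{-1}\|,\qquad c_{\lambda,j}=\varphi^{(j)}(\lambda)/j!\quad(0\le j<k_\lambda).
\]
By Hermite interpolation, the real linear map $z\mapsto(c_{\lambda,j})_j$ is onto $\R^{k_\lambda}$ if $\lambda$ is real, and onto $\mathbb C^{k_\lambda}$ otherwise. Let $[x^j]$ denote the coefficient of $x^j$. Passing to the Jordan form,
\begin{equation}\label{eq:Psi}
\Psi\asymp_A\max_\lambda\ \max_{j<k_\lambda}\ |\lambda|^{-T}\left|[x^j]\,\frac{(1+x/\lambda)^{-T}}{c_{\lambda,0}+c_{\lambda,1}x+\cdots}\right|.
\end{equation}
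Since $|c_{\lambda,j}|\le C_A|z|$, expanding the series gives
\begin{equation}\label{eq:Psiup}
\Psi\le C_A\max_\lambda\frac{|\lambda|^{-T}}{|c_{\lambda,0}|}\Big(T+\frac{|z|}{|c_{\lambda,0}|}\Big)^{k_\lambda-1},\qquad
\|\Phi^{-1}\|\le C_A\max_\lambda\frac1{|c_{\lambda,0}|}\Big(1+\frac{|z|}{|c_{\lambda,0}|}\Big)^{k_\lambda-1}.
\end{equation}

\emph{Step 2: the decomposition.} For $t\le T$ we have $\|(\rho A^{-1})^t\|\le\gamma:=C_AT^p$. Also $\rho A_*^{-1}=\rho A^{-1}+\Delta$ with $\|\Delta\|\le C_A\rho^{-T/2}$. Expanding the $t$-th power, we get for $T\ge C_A$
\begin{equation}\label{eq:pert}
\rho^t\|A_*^{-t}-A^{-t}\|\le\gamma\big((1+\gamma\|\Delta\|)^t-1\big)\le\rho^{-T/3}\qquad(0\le t\le T).
\end{equation}
In particular $\sum_{t\le T}\|A_*^{-t}\|\le C_A$. By continuity, $b$ is cyclic for $A_*$. Define $z_*,\Phi_*,\Psi_*$ as in Step 1 with $A_*$ in place of $A$, using the same noise and the same $b$. Then
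\[
Z_t=A_*^tz_*-\sum_{s=t+1}^TA_*^{t-s}B\eta_s.
\]
Let the $t$-th rows of $G$ and $R$ be the transposes of $A_*^tz_*$ and of the sum, so that $\Z=G-R$ and $\Ex\|R\|_F^2\le C_AT$. Because $\Phi_*$ commutes with $A_*$,
\[
G'=A_*^T\,\Phi_*\,[A_*^{1-T}b,\ \dots,\ A_*^{-1}b,\ b].
\]
Let $W$ be the row space of the last factor. It is deterministic and contains $\col G$. The singular values of that factor lie in $[c_A,C_A]$, the lower bound coming from its last $p$ columns. Thus $\smin(G)\asymp_A1/\Psi_*$.

\emph{Step 3: anti-concentration.} Let $N=1+|z|+\|\Pi_WE\|_F$. Then $N\le N_1+N_2$, where
\[
N_1=1+|z-A^{-1}B\eta_1|+\|\Pi_WE\|_F,\qquad N_2=|A^{-1}B\eta_1|.
\]
For $i=1,2$, the variable $N_i$ does not involve $\eta_i$, and $\Ex N_i^2\le C_A$. Condition on all the noise except $\eta_i$. Then $c_{\lambda,0}$ is a constant plus the image of $\eta_i$ under a fixed linear map onto $\R$ or $\mathbb C$, a space of real dimension $1/\beta_\lambda\le2$. By \cite{RV15}, its conditional density is at most $C_A$. So for every $s>0$,
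\[
\Pb(|c_{\lambda,0}|\le sN)\le\sum_{i=1}^2\Pb(|c_{\lambda,0}|\le2sN_i)\le C_A\sum_{i=1}^2\Ex(sN_i)^{1/\beta_\lambda}\le C_As^{1/\beta_\lambda}.
\]
Combining this with Markov's inequality, we have with probability at least $1-\delta$
\[
|c_{\lambda,0}|\ge c_A\delta^{\beta_\lambda}N\ \text{ for all }\lambda,\qquad|\eta|^2+\|E\|^2+\|R\|^2\le C_AT/\delta.
\]
We work on this event. By \eqref{eq:Psiup}, $N\Psi\le C_Ar_T(A,\delta)$ and $\|\Phi^{-1}\|\le C_A\delta^{-p}$.

\emph{Step 4: comparing $\Psi_*$ with $\Psi$.} The formula $\Phi=[z,Az,\dots,A^{p-1}z]\,[b,Ab,\dots,A^{p-1}b]^{-1}$ is linear in $z$ and smooth near $A$. With \eqref{eq:pert} it gives $\|\Phi\|\le C_A|\eta|$ and $\|\Phi_*-\Phi\|\le C_A\rho^{-T/3}|\eta|$. For $T\ge C_A\log(e/\delta)$ the latter is below $1/(2\|\Phi^{-1}\|)$. Hence $\Phi_*$ is invertible and $\|\Phi_*^{-1}-\Phi^{-1}\|\le2\|\Phi^{-1}\|^2\|\Phi_*-\Phi\|$. Using \eqref{eq:pert} once more,
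\[
|\Psi_*-\Psi|\le\rho^{-4T/3}(T/\delta)^{C_A},\qquad\text{whereas}\qquad\Psi\ge\frac{\|A^{-T}\|}{\|\Phi\|}\ge c_A\rho^{-T}\sqrt{\delta/T}.
\]
After enlarging the constant in the condition on $T$, we get $\Psi/2\le\Psi_*\le2\Psi$. Therefore
\begin{equation}\label{eq:GPsi}
\smin(G)\asymp_A1/\Psi.
\end{equation}
The first inequality of the proposition now follows from $N\Psi\le C_Ar_T(A,\delta)$. For the second, $r_T(A,\delta)\le\rho^{-T}(2T/\delta)^p$ gives $\smin(G)\ge c_A\rho^T(\delta/T)^p$, while $(1+\|R\|)(1+\|E\|)\le C_AT/\delta$. \qed

\section{Optimality of the Bounds}

In this appendix the noise is standard Gaussian.

\subsection{Proof of Proposition~\ref{prop:explb}}\label{app:explb}

We keep the notation of Appendix~\ref{app:exp}, with $B=I$ and $p=d$. We first show that, for every $\delta'\in(0,1)$,
\begin{equation}\label{eq:Psilow}
\Pb\big(\Psi\ge c_Ar_T(A,\delta')\big)\ge c_A\delta'.
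\end{equation}
Let $\lambda$ attain the maximum in $r_T(A,\delta')$. Write $k=k_\lambda$, $c_j=c_{\lambda,j}$ and $s=(\delta')^{\beta_\lambda}$. The covariance of $z$ lies between two positive definite matrices that do not depend on $T$. So the Gaussian vector $(c_0,\dots,c_{k-1})$ has density at least $c_A$ on the set
\[
\Omega=\{s/2\le|c_0|\le s,\ \ |c_j|\le1\text{ for }j\ge1\},
\]
whose volume is at least $c_A\delta'$. On $\Omega$, \eqref{eq:Psi} gives $\Psi\ge c_A|\lambda|^{-T}|g|/s$, where
\[
g=[x^{k-1}]\,\frac{(1+x/\lambda)^{-T}}{1+(c_1/c_0)x+(c_2/c_0)x^2+\cdots}.
\]
It suffices to show that $|g|\ge c_A(T+1/s)^{k-1}$ on at least half of $\Omega$. This is clear for $k=1$. For $k\ge2$,
\[
\Big|g-\binom{-T}{k-1}\lambda^{1-k}\Big|\le C_A\sum_{j=1}^{k-1}T^{k-1-j}s^{-j}.
\]
This settles the case $Ts\ge M$, for a large $M$ depending on $A$. Suppose $Ts<M$ and fix all coordinates but $c_1$. Then $g$ is a polynomial in $c_1$ of degree $k-1$ with leading coefficient $(-1/c_0)^{k-1}$. At least half of $\{|c_1|\le1\}$ is at distance $1/(2k)$ or more from all its roots, and there $|g|\ge(2ks)^{1-k}$. This proves \eqref{eq:Psilow}.

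Choose $\delta'=C_A\delta$ so that the right side of \eqref{eq:Psilow} is at least $(2^{d+1}+1)\delta$. Then $r_T(A,\delta')\asymp_Ar_T(A,\delta)$. On the event of Appendix~\ref{app:exp}, \eqref{eq:GPsi} gives $\smin(\X)\le2\smin(G)\le C_A/\Psi$. So, with $r=c_Ar_T(A,\delta)$,
\begin{equation}\label{eq:flat}
\Pb_{A_*}(\smin(\X)\le1/r)\ge2^{d+1}\delta\qquad\text{for all }A_*\in\mathcal N_T(A).
\end{equation}

Consider $A_v=A+e_1v'$ for $|v|\le2r$. These matrices lie in $\mathcal N_T(A)$. Let $p_v$ be the likelihood, and let $\tilde v'$ be the first row of $\tilde A-A$, so that $\|\tilde A-A_v\|\ge|\tilde v-v|$. Fix data for which some unit vector $a$ has $|\X a|\le1/r$. The function $\log p_v$ is quadratic in $v$ with Hessian $-Y_T$. Hence $p_{v+ra}\,p_{v-ra}\ge p_v^2/e$, and so $p_v\le p_{v+ra}+p_{v-ra}$.

The translates of $\{|v|\le r,\ |v-\tilde v|<r/2\}$ by $ra$ and by $-ra$ are disjoint. Both lie in $\{|v|\le2r,\ |v-\tilde v|\ge r/2\}$. Therefore
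\[
\int_{|v|\le r}p_v\,dv\le2\int_{|v|\le2r}\mathbf 1\{|v-\tilde v|\ge r/2\}\,p_v\,dv.
\]
Integrate over all such data and use \eqref{eq:flat}. The volumes of the two balls have ratio $2^d$, so $\sup_{|v|\le2r}\Pb_{A_v}(|\tilde v-v|\ge r/2)\ge\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

It suffices to prove the bound for each term separately and use the construction that belongs to the largest. Both parts follow Le Cam's method, the first with two points and the second with two mixtures.

\subsubsection*{The terms in $\log(1/\delta)$}

Take $X_0=0$ and $A_\pm=\diag(1,e^{-\bar h},1,\dots,1)\pm\alpha e_1e_2'\in\mathcal A(\bar h)$. The second coordinate $x_t$ of the state has the same law under both. Let $p_\pm$ be the two likelihoods. Completing the square and using \eqref{eq:innov},
\[
\int\sqrt{p_+p_-}=\Ex\exp\Big(-\frac{\alpha^2}2\sum_{t=1}^Tx_t^2\Big)=\prod_{t=1}^T(1+\alpha^2v_t)^{-1/2},
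\]
where $v_1=1$ and $v_{t+1}=1+e^{-2\bar h}v_t/(1+\alpha^2v_t)$. By induction, $v_t\le1+1/\alpha$ and $v_t\le(1-e^{-2\bar h})^{-1}\le2/\bar h$, with $1/0=\infty$. Hence
\[
\int\min(p_+,p_-)\ge\frac12\Big(\int\sqrt{p_+p_-}\Big)^2\ge\frac12\exp\big(-2T\min\{\alpha,\alpha^2/\bar h\}\big).
\]
Put $u=\frac12\log\frac1{4\delta}\ge\frac16\log\frac1\delta$ and $\alpha=\max\{u/T,\sqrt{\bar hu/T}\}$. The right side is then at least $2\delta$. Since $\|A_+-A_-\|=2\alpha$, every estimator has error at least $\alpha$ with probability at least $\delta$ under one of the two matrices. For $d<32$ this also covers the term $d^2/T$.

\subsubsection*{The term $d^2/T$}

Let $d\ge32$. Put $m=\lfloor d/32\rfloor$, $k=3m$, $n=T+1$ and $\varepsilon=c_1m^2/n$, where $c_1$ is a small absolute constant.

\emph{Step 1: a polynomial matrix of determinant one.} Let $a(x)$ and $b(x)$ be the Taylor polynomials of degree $m$ of $e^x$ and $e^{-x}$, and let $f=1-ab$. As in Whitehead's lemma on elementary matrices, define
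\[
M(x)=\begin{pmatrix}a(1+f)&f\\-f&b\end{pmatrix}.
\]
Then $\det M=(1-f)(1+f)+f^2=1$, so both $M$ and $M^{-1}$ are polynomials of degree at most $k$. Also $M\equiv\diag(e^x,e^{-x})$ modulo $x^{m+1}$. The coefficients of each entry of $M$ are dominated in modulus by those of $e^{3x}$. It follows that
\[
\Xi(x)=M(x)M(-x)'-I
\]
vanishes modulo $x^{m+1}$, and the coefficient of $x^j$ in each of its entries has modulus at most $2\cdot6^j/j!$.

\emph{Step 2: two nearly equal Gaussian laws.} Let $S$ be the $n\times n$ lag matrix and $U=S(I-S^2)^{-1}$. Thus $U_{ts}=1$ if $t-s$ is odd and positive, and $U_{ts}=0$ otherwise. The entries of $U^j$ are at most $n^{j-1}/(j-1)!$, so $\|U^j\|_F\le n^j/(j-1)!$. Substituting $\varepsilon U$ for $x$ turns a $2\times2$ polynomial matrix into a $2n\times2n$ matrix. For small $c_1$,
\begin{equation}\label{eq:Xi}
\|\Xi(\varepsilon U)\|_F\le4\sum_{j>m}\frac{(6c_1m^2)^j}{j!\,(j-1)!}\le4\sum_{j\ge2}j\,(6e^2c_1)^j\le\frac1{10}.
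\end{equation}

Let $W_j\subset\R^n$ consist of the sequences that are polynomials of degree at most $j$ on the even indices and, separately, on the odd indices. Then $UW_j\subset W_{j+1}$ and $\col(U+U')\subset W_0$. Write $\mathbf M=M(\varepsilon U)$. The identity
\[
(U')^j-(-U)^j=\sum_{i<j}(-U)^i(U+U')(U')^{j-1-i}
\]
shows that
\[
\mathbf M\mathbf M'=I+\Xi(\varepsilon U)+\Delta,
\]
where each block of $\Delta$ is a linear combination of matrices $U^i(U+U')(U')^{l}$ with $i,l\le2k$. Hence $\Delta=\Pi\Delta\Pi$, where $\Pi$ now denotes the projection on $W_{2k}\times W_{2k}$.

Let $\Xi_s$ and $\Delta_s$ be the symmetric parts of $\Xi(\varepsilon U)$ and $\Delta$, and put $\omega=\|\Delta_s\|$. Define
\[
\Sigma_0=\Delta_s+\omega\Pi,\qquad\Sigma_1=\omega\,\mathbf M^{-1}\Pi(\mathbf M^{-1})'.
\]
Both are positive semidefinite, with range in $W_{3k}\times W_{3k}$. Let $g_i\sim N(0,\Sigma_i)$ be independent of $\xi\sim N(0,I_{2n})$, and put
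\[
x^{(0)}=\xi+g_0,\qquad x^{(1)}=\mathbf M(\xi+g_1).
\]
Their covariances are $I+\Sigma_0\succeq I$ and $I+\Sigma_0+\Xi_s$. By \eqref{eq:Xi}, the Kullback--Leibler divergence of the second law from the first is at most $\frac12\|\Xi_s\|_F^2\le1/200$. By Pinsker's inequality their total variation distance is at most $1/20$.

\emph{Step 3: two autoregressions with roots $\pm1$.} Define
\[
P_0(z)=(1-z^2)^kI_2,\qquad P_1(z)=(1-z^2)^k\,M\Big(\frac{\varepsilon z}{1-z^2}\Big)^{-1}.
\]
These are polynomials of the form $P_i(z)=I-\sum_{j=1}^{2k}F_j^{(i)}z^j$, with
\[
F_1^{(0)}=0,\qquad F_1^{(1)}=\varepsilon\diag(1,-1),\qquad\det P_i(z)=(1-z^2)^{2k}.
\]
The determinant has full degree $4k$, so every eigenvalue of the two $4k\times4k$ companion matrices is $\pm1$. The solution of $P_i(S)\phi=\xi+g_i$ is obtained by applying $(I-S^2)^{-k}$ to both components of $x^{(i)}$. This map is the same for $i=0,1$, so the two laws of $\phi$ are within $1/20$ in total variation.

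\emph{Step 4: realization with standard noise.} Let $J$ consist of two Jordan blocks of size $3k+1$ with eigenvalues $1$ and $-1$, and let $v$ be a cyclic vector of $J$. The coordinate sequences of $(J^{t-1}v)_{t=1}^n$ span $W_{3k}$. So the value of $g_i$ at time $t$ can be written as $\Theta_iJ^{t-1}v$, where $\Theta_i$ is a random $2\times(6k+2)$ matrix. We take $\Theta_i$ independent of all the noise. For a gain $\Lambda>0$, consider the system
\begin{align*}
\phi_t&=F_1^{(i)}\phi_{t-1}+\Lambda^{-1}\sum_{j=2}^{2k}F_j^{(i)}s^{j-1}_{t-1}+\Lambda^{-1}\Theta_i\,y_{t-1}+\xi_t,\\
s^1_t&=\Lambda\phi_{t-1}+\nu^1_t,\qquad s^j_t=s^{j-1}_{t-1}+\nu^j_t\quad(2\le j<2k),\qquad y_t=Jy_{t-1}+\nu^0_t.
\end{align*}
Here $\phi_t,s^j_t\in\R^2$, and all noise coordinates are independent standard Gaussians. The initial state has $y_0=\Lambda v$ and all other coordinates zero. The dimension is $10k+2=30m+2\le d$. We fill the remaining coordinates with independent random walks and include their noise in $\nu$.

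The system matrix is block triangular. Its diagonal blocks are a matrix similar to the companion matrix of $P_i$, the matrix $J$, and an identity. So it lies in $\mathcal A(0)\subset\mathcal A(\bar h)$ for every value of $\Theta_i$. Its upper left $2\times2$ block is $F_1^{(i)}$. The laws of $\Theta_0$ and $\Theta_1$ thus define two priors on $\mathcal A(0)$.

Only the first two rows of the matrix depend on $i$ or $\Theta_i$. Hence the trajectory is the same function of $(\phi,\nu)$ under both priors. Moreover, $s^j_t-\Lambda\phi_{t-j}$ and $y_t-\Lambda J^tv$ are linear functions of $\nu$ that do not involve $\Lambda$, where $\phi_t=0$ for $t\le0$. Therefore
\[
P_i(S)\phi=\xi+g_i+\Lambda^{-1}\zeta_i(\nu,\Theta_i)
\]
for a vector $\zeta_i$ that does not depend on $\Lambda$. Given $(\nu,\Theta_i)$, the last term is a shift of the Gaussian vector $\xi$, and it tends to zero as $\Lambda\to\infty$. By dominated convergence, the law of $(\phi,\nu)$ under prior $i$ converges in total variation to the product of the law in Step 3 and the law of $\nu$. Fix $\Lambda$ so large that the two laws of the trajectory are within $1/10$. This also fixes $X_0$.

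Given an estimator $\tilde A$, guess $i$ according to which $F_1^{(i)}$ is closer to the upper left block of $\tilde A$. The guess is correct whenever $\|\tilde A-A\|<\varepsilon/2$. The two error probabilities of any test sum to at least $9/10$. So for some $i$ and some value of $\Theta_i$,
\[
\Pb_A(\|\tilde A-A\|\ge\varepsilon/2)\ge\frac9{20}\ge\delta.
\]
Since $\varepsilon\ge cd^2/T$, the proof is complete. \qed

\end{document}
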